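\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sm}{\mathcal{S}}

\title{Attractivity and Lyapunov Stability for Nonlinear\\
Fornasini--Marchesini Systems: A Sharp Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nonlinear Fornasini--Marchesini recurrence
$x_\alpha=f(x_{\alpha-e_1},\ldots,x_{\alpha-e_m})$ with states in $\R^n$ and
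$m\ge2$ directions. It is called attractive if all bounded data on the open
coordinate faces give solutions that tend to zero in the sense of Pringsheim.
We prove that, in the class of bounded smooth maps $f$, attractivity implies
Lyapunov stability if and only if $n<m$. For any $n$, the implication holds in
this class unless each of the $m$ partial Jacobians of $f$ at the origin has
spectral radius exactly one. Outside that case, stability persists under small
disturbances and convergence is uniform over all boundary data. For the
stability conclusions, boundedness of $f$ is not needed when $m=2$. When
$m\ge3$ it can be replaced by the necessary condition that small, finitely
supported data have bounded solutions. The proof stacks copies of a boundary
pattern obtained from Baire's theorem, and the threshold comes from the degree
of the characteristic polynomial. For all $n\ge m\ge2$ we construct a bounded
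$C^\infty$ system that is attractive and unstable.
\end{abstract}

\section{Introduction}
A nonlinear system can attract every orbit to an equilibrium that is not
Lyapunov stable. Vinograd's planar flow is the classical example
\cite[\S40]{Hahn}. For ordinary difference equations the phenomenon is
impossible on the line \cite{Sedaghat}, but it already occurs in the plane. We
ask whether it occurs for systems with several independent indices.

For linear Fornasini--Marchesini (FM) systems \cite{FM} it does not. Bourget
and McMillen \cite{BM} proved this for any number of directions, with bounded
boundary data and Pringsheim convergence, using their spectral criterion
\cite{BMspectral}. An earlier two-dimensional theorem of Bachelier, David and
the Yeganefars concerns vanishing data and radial convergence; the two
conventions are compared in \cite{BM,BMboundary}. For nonlinear
two-dimensional systems there are direct and converse Lyapunov theorems
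\cite{YYGM,PEGR}. We know of no earlier result that derives stability from
attractivity for a general class of nonlinear FM systems.

The answer depends on the state dimension $n$ and the number $m\ge2$ of
directions. We prove that
\begin{equation}\label{eq:aim}
\left.\begin{array}{c}
\text{attractivity implies Lyapunov stability}\\
\text{for every bounded smooth $f$}
\end{array}\right\}
\quad\Longleftrightarrow\quad n<m.
\end{equation}
The positive direction needs only that $f$ be continuous and $C^2$ near the
origin, and, for $m\ge3$, that small finitely supported data have bounded
solutions. Under these assumptions we also confine the exceptions when
$n\ge m$. If $A_1,\ldots,A_m$ are the partial Jacobians at the origin, an
attractive system can be unstable only if
\[
 \prod_{k=1}^m(1-\lambda_kz_k)\quad\text{divides}\quad
 \det\Bigl(I-\sum_{k=1}^m z_kA_k\Bigr)
\]
for some $\lambda_1,\ldots,\lambda_m$ of modulus one. Our results contain the
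linear theorem of \cite{BM} for $m\ge2$. They also apply to Roesser systems
and to filters with saturation.

The reason to expect such a theorem is that one boundary array has room for
infinitely many initial conditions. If the system is unstable, one would like
to combine infinitely many excursions from the origin into a single solution
that does not converge. In \cite{BM} this is done by superposition. In a
nonlinear system, however, the first excursion affects the whole orthant
beyond it and may suppress all later ones. Our counterexample works in just
this way. The main step of the positive proof, Lemma~\ref{lem:face}, shows
that decay is nevertheless uniform for data that vanish on one face.

The use of Baire's theorem and of repeated boundary layers is suggested by
\cite{BM}. We apply Baire's theorem in the product topology, as one does to
find blocking words for cellular automata. The closest nonlinear precedents
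come from that subject. Guillon and Richard \cite{GR} in dimension one, and
Salo \cite{Salo} in every dimension, proved that a cellular automaton whose
orbits all converge to zero is nilpotent. These theorems require a finite
alphabet, and uniform convergence can fail over infinite compact alphabets
\cite{ST}. Our proofs do not use them.

\section{Model and preliminaries}\label{sec:model}

Let $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\one=(1,\ldots,1)$.
Multi-indices are ordered componentwise. For $\alpha\in\Z^m$ we write
$\abs\alpha=\sum_k\alpha_k$, which may be negative, and
$\min\alpha=\min_k\alpha_k$. Throughout, $m\ge2$ and
$f:(\R^n)^m\to\R^n$ is continuous with $f(0)=0$. The system $\sm(f)$ is
\begin{equation}\label{eq:FM}
 x_\alpha=f(x_{\alpha-e_1},\ldots,x_{\alpha-e_m}),\qquad\alpha\in\N^m.
\end{equation}
The points $\alpha-e_k$ are the \emph{predecessors} of $\alpha$. A
\emph{datum} is a map $\xi:F_1\cup\cdots\cup F_m\to\R^n$, where
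\[
 F_k=\{\beta\in\N_0^m:\beta_k=0,\ \beta_j\ge1\ (j\ne k)\}.
\]
It determines a unique solution with $x=\xi$ on the faces. Each $x_\alpha$ is
a continuous function of the finitely many $\xi_\beta$ with $\beta\le\alpha$.
We use the maximum norm on $\R^n$ and put
$\norm\xi_\infty=\sup_\beta\norm{\xi_\beta}$.

\begin{defn}
The system $\sm(f)$ is \emph{attractive} if every bounded datum gives
$x_\alpha\to0$ as $\min\alpha\to\infty$. It is \emph{Lyapunov stable} if for
each $\eps>0$ there is $\delta>0$ such that $\norm\xi_\infty\le\delta$ implies
$\norm{x_\alpha}\le\eps$ for all $\alpha\in\N^m$.
\end{defn}

For linear $f$ these are the notions of \cite{BM}.

\begin{defn}\label{def:adm}
A radius $R>0$ is \emph{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(a)] $m=2$;
\item[(b)] $f$ is linear;
\item[(c)] every finitely supported datum with $\norm\xi_\infty\le R$ has a
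bounded solution.
\end{enumerate}
\end{defn}

The bound in (c) may depend on the datum in any way. If $f$ is bounded, every
radius is admissible. Every Lyapunov stable system satisfies (c) for small
$R$, so the existence of an admissible radius is necessary for stability.

The \emph{box} with top $\alpha\in\Z^m$ and sides $s_1,\ldots,s_m\in\N$ is the
set $\{\beta:\alpha_j-s_j<\beta_j\le\alpha_j\text{ for all }j\}$. Its $k$th
\emph{face} is obtained by replacing the $k$th condition with
$\beta_k=\alpha_k-s_k$. Suppose an array satisfies the recurrence at every
point of a box. After translation, it agrees there with the solution of
\eqref{eq:FM} whose datum consists of its values on the faces, extended by
zero. Estimates for \eqref{eq:FM} therefore apply to boxes.

A \emph{backward solution} is an array on $\{\beta\in\Z^m:\beta\le0\}$ that
satisfies the recurrence at every point. An \emph{entire solution} is such an
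array on $\Z^m$.

When $f$ is differentiable at the origin, we write
\[
 Df(0)(y_1,\ldots,y_m)=\sum_{k=1}^mA_ky_k,\qquad
 p(z)=\det\Bigl(I-\sum_{k=1}^mz_kA_k\Bigr).
\]
As in \cite{BM}, $W_\beta$ is the sum of the words containing $\beta_k$
letters $A_k$ for each $k$. Thus $W_0=I$, $W_\beta=0$ off $\N_0^m$, and
\begin{equation}\label{eq:W}
 W_\beta=\sum_kA_kW_{\beta-e_k}=\sum_kW_{\beta-e_k}A_k\qquad(\beta\ne0).
\end{equation}

\section{Attractivity and data vanishing on a face}\label{sec:face}

In this section $\sm(f)$ is attractive and $R$ is admissible. No
differentiability is assumed.

\begin{lem}[Uniform decay with one zero face]\label{lem:face}
For every $\eps>0$ there is $N\in\N$ with the following property. If
$\norm\xi_\infty\le R$ and $\xi=0$ on some face $F_k$, then
\[
 \norm{x_\alpha}\le\eps\quad\text{for all }\alpha\in\N^m
 \text{ with }\alpha_j\ge N\ (j\ne k).
\]
\end{lem}

\begin{proof}
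It suffices to treat $k=1$ and $\eps\le R$. Write points as $(t,\gamma)$,
where $\gamma$ has $m-1$ coordinates.

\emph{Step 1: a finite pattern that controls the tail.}
The data of norm at most $R$ form a compact metrizable space in the product
topology. By attractivity, this space is the union of the increasing closed
sets
\[
 E_N=\{\xi:\norm{x_\alpha}\le\eps/2\text{ for all }\alpha\ge N\one\}.
\]
By Baire's theorem, some $E_N$ has an interior point. Hence there are a finite
set $\Phi$ and a datum $\xi^0$, supported in $\Phi$ and of norm at most $R$,
such that
\begin{equation}\label{eq:baire}
 \norm\xi_\infty\le R,\quad \xi=\xi^0\text{ on }\Phi
 \quad\Longrightarrow\quad
 \norm{x_\alpha}\le\eps\quad(\alpha\ge N\one).
\end{equation}
In fact this holds with $\eps/2$. If $f$ is linear, we may therefore subtract
the solution with datum $\xi^0$ and take $\xi^0=0$ in \eqref{eq:baire}.
Increase $N$ so that $\Phi\subset[0,N]^m$, and let $x^0$ be the solution with
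datum $\xi^0$.

\emph{Step 2: screens.}
Fix an integer $J\ge N$ and put
$\Lambda=\{\gamma\in\N^{m-1}:\min\gamma\le J\}$. A datum is \emph{compatible}
with a map $h:\Lambda\to\R^n$ if it equals $h$ on $\{0\}\times\Lambda$ and has
norm at most $R$ off $F_1$. Its remaining values on $F_1$ do not affect the
solution on $\N\times\Lambda$. Call $h$ a \emph{screen} if every compatible
datum gives
\begin{equation}\label{eq:screen}
 \norm{x_{(t,\gamma)}}\le\eps\qquad(t\ge1,\ N\le\min\gamma\le J).
\end{equation}
We need three facts.
\begin{enumerate}
\item[(S1)] The map $h^0(\gamma)=x^0_{(N,\gamma)}$ is a bounded screen.
\item[(S2)] If the datum of a solution $y$ is compatible with a screen, then
$\gamma\mapsto y_{(s,\gamma)}$ is a screen for every $s\ge1$.
\item[(S3)] A pointwise limit of screens is a screen.
\end{enumerate}
For (S1), let $\xi$ be compatible with $h^0$. Define $\xi'=\xi^0$ at boundary
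points with first coordinate at most $N$, and
$\xi'_{(N+t,\gamma)}=\xi_{(t,\gamma)}$ for $t\ge1$. The corresponding
solutions satisfy $x'_{(N+t,\gamma)}=x_{(t,\gamma)}$ for $\gamma\in\Lambda$.
Since \eqref{eq:baire} applies to $\xi'$, we obtain \eqref{eq:screen}.
Boundedness follows from Definition~\ref{def:adm}: in case (a) the set
$\Lambda$ is finite, in case (b) $x^0=0$, and in case (c) $x^0$ is bounded.
The same splicing, with $y$ and $s$ in place of $x^0$ and $N$, produces a
datum compatible with the original screen and proves (S2). Fact (S3) follows
from continuous dependence on finitely many boundary values.

\emph{Step 3: stacking.}
The sets $\Lambda+sJ\one$, $s\ge0$, partition $\N^{m-1}$. Let $y$ be the
solution whose datum vanishes off $F_1$ and satisfies
\[
 y_{(0,\gamma+sJ\one)}=h^0(\gamma)\qquad(\gamma\in\Lambda,\ s\ge0).
\]
This datum is bounded. Put $y^s_{(t,\gamma)}=y_{(t,\gamma+sJ\one)}$. We claim
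that the datum of each solution $y^s$ is compatible with $h^0$. This is clear
for $s=0$. Assume it for $s$. A boundary point $(t,\gamma)$ outside $F_1$ has
$t\ge1$ and $\min(\gamma+J\one)=J$, so \eqref{eq:screen} gives
\[
 \norm{y^{s+1}_{(t,\gamma)}}=\norm{y^s_{(t,\gamma+J\one)}}\le\eps\le R.
\]
This proves the claim. By (S2), each map
\[
 h_s(\gamma)=y^s_{(s,\gamma)}=y_{(s,\gamma+sJ\one)}
\]
is a screen. All coordinates of $(s,\gamma+sJ\one)$ tend to infinity with $s$,
so attractivity gives $h_s\to0$ pointwise. By (S3), zero is a screen. Since
$J\ge N$ was arbitrary and $N$ does not depend on $J$, the lemma follows.
\end{proof}

\begin{lem}[Backward solutions with a zero slice]\label{lem:slice}
Let $z$ be a backward solution with $\norm{z_\beta}\le R$ for $\beta\ne0$. If
$z$ vanishes on $\{\beta\le0:\beta_k=-a\}$ for some $k$ and some $a\in\N$,
then $z_0=0$.
\end{lem}

\begin{proof}
Given $\eps>0$, apply Lemma~\ref{lem:face} to the box with top $0$, side $a$
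in direction $k$, and side $N$ in the other directions. It gives
$\norm{z_0}\le\eps$.
\end{proof}

We next describe what a failure of stability would produce. We allow a
disturbance $w$:
\begin{equation}\label{eq:dist}
 x_\alpha=f(x_{\alpha-e_1},\ldots,x_{\alpha-e_m})+w_\alpha,
 \qquad\alpha\in\N^m.
\end{equation}

\begin{lem}[First exit]\label{lem:exit}
Let $0<\eps\le R$. Let $x^\nu$ be solutions of \eqref{eq:dist} with
$\norm{\xi^\nu}_\infty+\norm{w^\nu}_\infty\to0$ and
$\sup_{\alpha\in\N^m}\norm{x^\nu_\alpha}>\eps$. Choose $\alpha^\nu\in\N^m$
with $\norm{x^\nu_{\alpha^\nu}}>\eps$ and $\abs{\alpha^\nu}$ least. Then
$\min\alpha^\nu\to\infty$, and there is a backward solution $z$ with
\begin{equation}\label{eq:exit}
 \norm{z_0}\ge\eps,\qquad\norm{z_\beta}\le\eps\quad(\beta\ne0).
\end{equation}
\end{lem}

\begin{proof}
For $\beta\le0$, put $z^\nu_\beta=x^\nu_{\alpha^\nu+\beta}$ if
$\alpha^\nu+\beta\in\N^m$, and $z^\nu_\beta=0$ otherwise. Each $z^\nu$
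satisfies \eqref{eq:exit}. Moreover,
\[
 z^\nu_\beta-f(z^\nu_{\beta-e_1},\ldots,z^\nu_{\beta-e_m})\longrightarrow0.
\]
Indeed, this difference is zero if $\alpha^\nu+\beta\notin\N^m$. Otherwise it
arises only from $w^\nu$ and from replacing values of $\xi^\nu$ by zero, and
$f$ is uniformly continuous on bounded sets. In particular $z^\nu_0$ is
bounded. Every subsequence thus has a further subsequence converging
pointwise to a backward solution that satisfies \eqref{eq:exit}.

If $\min\alpha^\nu\not\to\infty$, choose the subsequence so that
$\alpha^\nu_k=a$ for fixed $k$ and $a$. The limit then vanishes where
$\beta_k=-a$, contrary to Lemma~\ref{lem:slice}.
\end{proof}

The \emph{impulse} $u\in\R^n$ on $F_k$ is the datum equal to $u$ at
$\one-e_k$ and to zero elsewhere.

\begin{lem}[Stability with one zero face]\label{lem:partial}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is $\delta>0$ such that, if
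$\norm\xi_\infty\le\delta$ and $\xi$ vanishes on some face, then
$\norm{x_\alpha}\le\eps$ for all $\alpha\in\N^m$.
\item[(ii)] There is $\delta_0>0$ such that $x_\alpha\to0$ as
$\abs\alpha\to\infty$, uniformly over all impulses of norm at most $\delta_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose (i) fails for some $\eps$, which we may take at most $R$. Then
Lemma~\ref{lem:exit}, with $w^\nu=0$, gives exit points with
$\min\alpha^\nu\to\infty$ for data that tend to zero and vanish on a face.
This contradicts Lemma~\ref{lem:face}.

Since $m\ge2$, an impulse vanishes on some face. By (i), there is $\delta_0$
such that impulses of norm at most $\delta_0$ have solutions bounded by $R$
on $\N^m$. Restrict such a solution to $\N^m$ and extend it by zero to $\Z^m$.
The extension satisfies the recurrence everywhere except possibly at $\one$.
Given $\eps>0$, take $N$ from Lemma~\ref{lem:face}. If $\alpha\in\N^m$ and
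$\abs\alpha>mN$, then $\alpha_j>N$ for some $j$. Choose $l\ne j$, and consider
the box with top $\alpha$, side $\alpha_l$ in direction $l$, and side $N$ in
the other directions. It does not contain $\one$, and the extension vanishes
on its $l$th face. Hence $\norm{x_\alpha}\le\eps$.
\end{proof}

\section{Main result}\label{sec:main}

If one of the matrices $A_k$ has spectral radius less than one, small data on
a distant $k$th face are forgotten. This removes the restriction to a zero
face.

\begin{lem}[No small backward solutions]\label{lem:small}
Let $\sm(f)$ be attractive with an admissible radius $R$. Suppose that $f$ is
$C^1$ near the origin and that $\rho(A_k)<1$ for some $k$. Then there is
$r\in(0,R]$ such that every backward solution bounded by $r$ vanishes.
\end{lem}

\begin{proof}
Take $k=1$, and choose a norm $\norm\cdot_*$ in which $A_1$ is a strict
contraction. By the mean value inequality, there are $r_0>0$ and $q<1$ such
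that
\begin{equation}\label{eq:contract}
 \norm{f(u,y_2,\ldots,y_m)-f(u',y_2,\ldots,y_m)}_*\le q\norm{u-u'}_*
\end{equation}
whenever $u,u',y_2,\ldots,y_m$ have maximum norm at most $r_0$. Let $\delta$
correspond to $r_0$ in Lemma~\ref{lem:partial}(i), and put
$r=\min(\delta,r_0,R)$.

Let $z$ be a backward solution bounded by $r$. Fix $\eps>0$ and take $N$ from
Lemma~\ref{lem:face}. On the box with top $0$ and sides $T,N,\ldots,N$, let
$z^T$ be the solution that vanishes on the first face and equals $z$ on the
other faces. Then $z^T$ is bounded by $r_0$, and $\norm{z^T_0}\le\eps$. Let
$T\to\infty$ along a subsequence. We obtain a solution $z'$ on the tube
$(-\infty,0]\times(-N,0]^{m-1}$ that is bounded by $r_0$, agrees with $z$ on
the lateral faces, and has $\norm{z'_0}\le\eps$.

We show that $z'=z$ on each line $\{(t,\gamma):t\le0\}$ of the tube, by
induction on $\abs\gamma$. The two arrays agree on the lines indexed by the
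predecessors of $\gamma$. Hence \eqref{eq:contract} gives
\[
 \norm{z'_{(t,\gamma)}-z_{(t,\gamma)}}_*
 \le q\norm{z'_{(t-1,\gamma)}-z_{(t-1,\gamma)}}_*\qquad(t\le0).
\]
These differences are bounded, so they vanish. Thus $\norm{z_0}\le\eps$ for
every $\eps>0$. Applying this to the translates of $z$ gives $z=0$.
\end{proof}

\begin{theo}\label{thm:criterion}
Let $m\ge2$, and let $f$ be continuous and $C^1$ near the origin. Suppose that
$\sm(f)$ is attractive and has an admissible radius, and that $\rho(A_k)<1$
for at least one $k$.
\begin{enumerate}
\item[(i)] The system is Lyapunov stable. More generally, for every $\eps>0$
there is $\delta>0$ such that every solution of \eqref{eq:dist} with
$\norm\xi_\infty\le\delta$ and $\norm w_\infty\le\delta$ is bounded by $\eps$.
\item[(ii)] If $f$ is bounded, the solutions of \eqref{eq:FM} tend to zero as
$\min\alpha\to\infty$, uniformly over all data.
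\end{enumerate}
\end{theo}

\begin{proof}
Take $r$ from Lemma~\ref{lem:small}. If (i) fails, it fails for some
$\eps\le r$, and Lemma~\ref{lem:exit} gives a backward solution $z$ satisfying
\eqref{eq:exit}. Each translate $(z_{\beta-e_j})_{\beta\le0}$ is bounded by
$r$ and therefore vanishes. Then $z_0=f(0)=0$, a contradiction.

Now let $f$ be bounded, so that every radius is admissible. The set $\Omega$
of entire solutions is translation invariant and compact under pointwise
convergence. If (ii) fails, a limit of translated solutions gives a nonzero
element of $\Omega$. By Lemma~\ref{lem:small}, this element has a value of
norm at least $r$.

We claim that there is $L\in\N$ such that, for every $j$ and every
$x\in\Omega$ with $\norm{x_0}\ge r$,
\begin{equation}\label{eq:chain}
 \norm{x_\beta}\ge r\quad\text{for some }\beta\in[-L,0]^m
 \text{ with }\beta_j\le-1.
\end{equation}
Otherwise, compactness gives $j$ and $x\in\Omega$ with $\norm{x_0}\ge r$ and
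$\norm{x_\beta}\le r$ for all $\beta\le-e_j$. By Lemma~\ref{lem:small},
$x_\beta=0$ for these $\beta$. Lemma~\ref{lem:slice}, with radius
$\sup\norm f$, then gives $x_0=0$. This contradiction proves the claim.

Apply \eqref{eq:chain} successively for $j=1,\ldots,m$. From any point at
which an entire solution has norm at least $r$, we reach another such point by
a displacement in $[-mL,-1]^m$. Repeat this $S$ times and translate the last
point to the origin. We obtain $x^S\in\Omega$ with
\[
 \max_{\beta\in[s,\,mLs]^m}\norm{x^S_\beta}\ge r\qquad(1\le s\le S).
\]
A limit point of the $x^S$ satisfies this for every $s$. It restricts to a
solution of \eqref{eq:FM} with bounded datum that does not tend to zero,
contrary to attractivity.
\end{proof}

It remains to show that the spectral hypothesis is automatic when $n<m$. The
next proof adapts the usual argument for instability by linearization
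\cite[\S5.1]{Henry} to impulses.

\begin{lem}[Zeros of the characteristic polynomial]\label{lem:zeros}
Let $\sm(f)$ be attractive with an admissible radius, and let $f$ be $C^2$
near the origin. Then $p$ has no zero in the open unit polydisk $\D^m$.
\end{lem}

\begin{proof}
Put $\omega_t=\sum_{\abs\beta=t}\norm{W_\beta}$ and
$\mu=\limsup_t\omega_t^{1/t}<\infty$. If $\mu\le1$, the series
$\sum_\beta W_\beta z^\beta$ converges absolutely on $\D^m$ and inverts
$I-\sum_kz_kA_k$. It therefore suffices to exclude $\mu>1$.

Suppose $\mu>1$ and choose $1<a<\mu<b<a^2$. Then $\omega_t\le Cb^t$. There are
only polynomially many $\beta\in\N_0^m$ with $\abs\beta=t$. By \eqref{eq:W},
there are thus an index $k$ and a standard basis vector $v$ of $\R^n$ such
that $a^{-t}c_t$ is unbounded, where
\[
 c_t=\max_{\abs\beta=t}\norm{W_\beta A_kv}.
\]
Consequently, there are arbitrarily large $T$ with
\[
 c_T\ge a^T,\qquad c_t\le a^{t-T}c_T\quad(0\le t\le T).
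\]
Let $\eps>0$ be small, and let $x$ be the solution for the impulse
$u=\eps v/c_T$ on $F_k$. Put $X_{-1}=\norm u\le\eps a^{-T}$, and for $t\ge0$
let $X_t$ be the maximum of $\norm{x_{\one+\beta}}$ over $\beta\in\N_0^m$ with
$\abs\beta=t$. By \eqref{eq:W},
\begin{equation}\label{eq:duhamel}
 x_{\one+\beta}=W_\beta A_ku+\sum_{0\le\gamma\le\beta}W_{\beta-\gamma}r_\gamma,
\end{equation}
where $r_\gamma$ is the value of $f-Df(0)$ at the predecessor states of
$\one+\gamma$. Taylor's theorem gives
$\norm{r_\gamma}\le CX_{\abs\gamma-1}^2$ as long as $X_{\abs\gamma-1}$ is
small.

We prove by induction that $X_t\le2\eps a^{t-T}$ for $0\le t\le T$. If this
holds before time $t$, then $X_{s-1}\le2\eps a^{s-T}$ for $0\le s\le t$. For
$\abs\beta=t$, the sum in \eqref{eq:duhamel} therefore has norm at most
\[
 C'\eps^2\sum_{s=0}^tb^{t-s}a^{2(s-T)}
 \le C''\eps^2a^{2(t-T)}\le\tfrac12\eps a^{t-T},
\]
provided $\eps$ is small, independently of $T$. The first term in
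\eqref{eq:duhamel} has norm at most $\eps a^{t-T}$, which completes the
induction. For $t=T$, the first term has norm exactly $\eps$ for some $\beta$.
Hence $X_T\ge\eps/2$ for arbitrarily large $T$, with $\eps$ fixed. If
$\eps\le\delta_0$, this contradicts Lemma~\ref{lem:partial}(ii).
\end{proof}

\begin{theo}\label{thm:main}
Let $m\ge2$, and let $f$ be continuous and $C^2$ near the origin. Suppose that
$\sm(f)$ is attractive and has an admissible radius; the latter is automatic
if $m=2$ or $f$ is bounded. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\rho(A_k)<1$ for some $k$, and the conclusions of
Theorem~\ref{thm:criterion} hold.
\item[(ii)] $\rho(A_1)=\cdots=\rho(A_m)=1$, and $p$ is divisible by
$\prod_{k=1}^m(1-\lambda_kz_k)$ for some $\lambda_k$ of modulus one.
\end{enumerate}
If $n<m$, then \textup{(i)} holds, and in particular $\sm(f)$ is Lyapunov
stable.
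\end{theo}

\begin{proof}
Restricting $p$ to the coordinate axes in Lemma~\ref{lem:zeros} gives
$\rho(A_k)\le1$ for all $k$. If one inequality is strict,
Theorem~\ref{thm:criterion} applies. Otherwise each $A_k$ has an eigenvalue
$\lambda_k$ of modulus one.

For $0<s<1$, the function $z'\mapsto p(s\overline{\lambda_1},z')$ has no zeros
in $\D^{m-1}$. Its limit as $s\to1$ vanishes at $z'=0$. By Hurwitz's theorem,
$p(\overline{\lambda_1},z')$ vanishes identically, so $1-\lambda_1z_1$ divides
$p$. The same holds in every direction. These $m$ factors are pairwise
coprime, so their product divides $p$. Since $p(0)=1$ and $\deg p\le n$, this
forces $n\ge m$.
\end{proof}

For two classes of maps, the exceptional case is excluded in every dimension.

\begin{cor}[Locally linear and holomorphic systems]\label{cor:hol}
Let $\sm(f)$ be attractive with an admissible radius. Suppose that $f$ is
linear near the origin, or that $\R^n=\C^d$ and $f$ is holomorphic near the
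origin. Then the conclusions of Theorem~\ref{thm:criterion} hold.
\end{cor}

\begin{proof}
Put $g(u)=f(u,0,\ldots,0)$. For the impulse $u$ on $F_1$, the state
$x_{(t,1,\ldots,1)}$ is the iterate $g^t(u)$. By Lemma~\ref{lem:partial}, on a
fixed small ball all these iterates are linear, respectively holomorphic, and
they tend to zero uniformly. Their derivatives $A_1^t$ at the origin then tend
to zero, by Cauchy's estimate in the second case. Thus $\rho(A_1)<1$.
\end{proof}

For linear $f$, this recovers the main theorem of \cite{BM} for $m\ge2$. The
next corollary covers filters with saturation, or with any other bounded
continuous overflow law.

\begin{cor}[Exponential decay under overflow]\label{cor:overflow}
Let $f(y)=\sigma(\sum_kA_ky_k)$, where $\sigma:\R^n\to\R^n$ is bounded,
continuous, and equal to the identity near the origin. If $\sm(f)$ is
attractive, there are $C>0$ and $q\in(0,1)$ such that all bounded data satisfy
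\[
 \norm{x_\alpha}\le Cq^{\min\alpha}\norm\xi_\infty\qquad(\alpha\in\N^m).
\]
\end{cor}

\begin{proof}
By Corollary~\ref{cor:hol}, there is $\delta>0$ such that data of norm at most
$\delta$ evolve linearly. By scaling, the linear system is attractive.
Attractive linear FM systems satisfy the stated estimate
\cite[Corollary~3]{BM}, so it holds when $\norm\xi_\infty\le\delta$.

Theorem~\ref{thm:criterion}(ii) gives $N$ such that every solution is bounded
by $\delta$ on $\{\alpha\ge N\one\}$. Hence
$\norm{x_\alpha}\le C\delta q^{\min\alpha-N}$ if $\min\alpha>N$, while
$\norm{x_\alpha}\le\sup\norm\sigma$ for all $\alpha\in\N^m$. After increasing
$C$, these bounds cover the case $\norm\xi_\infty>\delta$.
\end{proof}

Roesser systems are included as well. Split $\R^n$ into $m$ blocks and
consider $u^k_{\alpha+e_k}=\phi^k(u_\alpha)$ for $\alpha\in\N^m$, with the
$k$th block $u^k_\alpha$ prescribed where $\alpha_k=1$. The substitution
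$x^k_\alpha=u^k_{\alpha+e_k}$ gives
\[
 x_\alpha=\phi(x^1_{\alpha-e_1},\ldots,x^m_{\alpha-e_m}).
\]
This has the form \eqref{eq:FM} and uses only the $k$th block of the datum on
$F_k$. Attractivity and stability are unchanged, so all the preceding results
transfer under the same hypotheses. In Theorem~\ref{thm:criterion}, the
spectral hypothesis says that one diagonal block of $D\phi(0)$ has spectral
radius less than one. The linear case gives the Roesser analogue asked for in
\cite{BM}.

\section{Sharpness of the threshold}\label{sec:sharp}

\begin{theo}\label{thm:counter}
For all $n\ge m\ge2$ there is a bounded $C^\infty$ map $f$, with $f(0)=0$,
such that $\sm(f)$ is attractive and is not Lyapunov stable.
\end{theo}

It suffices to take $n=m$, since further components may be ignored by $f$ and
set to zero. In the construction, component $l$ travels in direction $l$ and
decays extremely slowly. A growth term acts on positive states and causes
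instability. However, growth in the interior forces a negative value to
appear. Negative values then spread through an orthant and switch off the
growth there.

\subsection{Construction}

Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ for $s\le0$. This function
is smooth and nondecreasing, and $0\le\theta(s)\le\min(1,s_+)$, where
$s_+=\max(s,0)$. Write the $j$th argument of $f$ as
$y_j=(y_j^1,\ldots,y_j^m)$, and put $a_l=y_l^l$. Define
\begin{align*}
 G&=\theta(a_1)\prod_{j=1}^m\prod_{k=2}^m\theta(y_j^k),\\
 D_l&=m^{-2}\sum_{j=1}^m\sum_{k=2}^m\theta(-y_j^k)\,\theta(a_l-y_j^k)
 &&(1\le l\le m),\\
 P_l&=30\,\theta(a_1-1)+\sum_{j=1}^m\sum_{k=1}^m
 \theta(y_j^k)\,\theta(y_j^k-a_l)&&(2\le l\le m),
\end{align*}
and $P_1=0$. The components of $f$ are
\begin{equation}\label{eq:example}
 f^l=\sigma(a_l+G-D_l-P_l),\qquad1\le l\le m,
\end{equation}
for a function $\sigma$ that we now specify.

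We first fix some quantities that do not depend on $\sigma$. Let
\[
 \psi(s)=\tfrac12\theta(s/2)^2,\qquad
 \kappa(s)=\theta\bigl(\psi(\psi(s))\bigr)^{m^2}.
\]
Both are continuous and nondecreasing. For $s>0$ they satisfy
$0<\psi(s)\le s/2$ and $0<\kappa(s)\le\min(1,s)$. For each $\nu\in\N$, put
$b=1/\nu$ and $d=b/(2m)$, and define, for $\eta>0$ and $H\in\N$,
\begin{equation}\label{eq:constants}
\begin{aligned}
 \ell(\eta)&=\left\lceil\frac{6m^2}{\theta(b/2)\,\theta(\eta)}\right\rceil,
 &L(H)&=H\,\ell(d/H),\\
 Q&=L(\ell(d)),&S&=L(2mQ)+Q.
\end{aligned}
\end{equation}
All of these depend on $\nu$, and $S\ge Q\ge\ell(d)$. Choose a strictly
increasing sequence of integers $T_\nu\ge2S+\nu$.

Take a positive nondecreasing function $\omega$ on $(0,3]$ with
$\omega(s)<\kappa(s/2)$ and $\omega(2/\nu)\le(2\nu mT_{\nu+1})^{-1}$ for all
$\nu$. Choose an even $C^\infty$ function $\chi:\R\to[0,1]$ that vanishes
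exactly at $0$, equals $1$ for $\abs s\ge4$, and is at most $\omega/3$ on
$(0,3]$. Near zero, a sum of bump functions with rapidly decreasing
coefficients will do. Set
\[
 \Delta(s)=\int_0^s\chi(t)\,dt,\qquad\sigma(s)=s-\Delta(s).
\]
Both functions are odd and nondecreasing. Moreover $\abs\sigma\le4$, and
$0<\sigma(s)<s$ for $s>0$. Since $\Delta\le\omega$ on $(0,3]$, we have
\begin{align}
 \sigma(s+\kappa(s))&>s&&(0<s\le2),\label{eq:H1}\\
 mT_{\nu+1}\,\Delta(2/\nu)&\le\frac1{2\nu}&&(\nu\in\N).\label{eq:H2}
\end{align}
For \eqref{eq:H1}, note that $s+\kappa(s)\le\min(2s,3)$, so that
$\Delta(s+\kappa(s))<\kappa(s)$.

The map \eqref{eq:example} is bounded and smooth. Its partial Jacobians at the
origin are the coordinate projections, so $p(z)=\prod_k(1-z_k)$, in agreement
with Theorem~\ref{thm:main}.

\subsection{Attractivity}

Let $x$ be any solution. After translation by $\one$, all its components,
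including the boundary values, lie in $[-4,4]$. We write $G(\alpha)$,
$a_l(\alpha)$, and so on, for the quantities above evaluated at
$y_j=x_{\alpha-e_j}$.

\begin{lem}[Decay without growth]\label{lem:off}
If $G(\alpha)=0$ whenever $\min\alpha$ is large, then $x_\alpha\to0$ as
$\min\alpha\to\infty$.
\end{lem}

\begin{proof}
Let $M_\pm$ be the upper limit of $\max_l(\pm x^l_\alpha)_+$ as
$\min\alpha\to\infty$. Where $G=0$, we have
$x^l_\alpha\le\sigma(x^l_{\alpha-e_l})$. Thus $M_+\le\sigma(M_+)$, and so
$M_+=0$. It follows that $P_l(\alpha)\to0$.

Each summand in $D_l$ is at most $a_l-\min_{j,k}y_j^k$, and there are fewer
than $m^2$ summands. Hence $a_l-D_l\ge\min_{j,k}y_j^k$. Therefore
$M_-\le\sigma(M_-)$, and so $M_-=0$.
\end{proof}

\begin{lem}[Solutions without negative values]\label{lem:nonneg}
If $x^k_\alpha\ge0$ for all $k\ge2$ and all $\alpha\in\N^m$, then
$G(\alpha)=0$ whenever $\min\alpha$ is large.
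\end{lem}

\begin{proof}
After another translation by $\one$, the hypothesis also holds on the faces.
Then every $D_l$ vanishes. Fix a point of $\N^m$ and $l\ge2$. The argument of
$\sigma$ in \eqref{eq:example} is nonnegative, and $G\le\theta(a_l)\le a_l$.
Hence $P_l\le2a_l\le8$. We deduce that
\begin{equation}\label{eq:lower}
 a_1<2,\qquad a_l\ge\psi(y_j^k)\quad(l\ge2,\ 1\le j,k\le m).
\end{equation}
The first inequality holds because $30\,\theta(1)>8$. For the second, let
$y=y_j^k>0$. Either $a_l\ge y/2\ge\psi(y)$, or
$2a_l\ge\theta(y)\theta(y/2)\ge2\psi(y)$.

Suppose that $\alpha\ge2\cdot\one$ and $a=a_1(\alpha)>0$. By \eqref{eq:lower},
$x^j_{\alpha-e_j}\ge\psi(a)$ for $j\ge2$, and this is also true for $j=1$. For
$k\ge2$, apply \eqref{eq:lower} at the point $\alpha-e_j+e_k$, whose $k$th
predecessor is $\alpha-e_j$. This gives
\[
 x^k_{\alpha-e_j}\ge\psi(x^j_{\alpha-e_j})\ge\psi(\psi(a)).
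\]
Since $G$ has at most $m^2$ factors, $G(\alpha)\ge\kappa(a)$. By
\eqref{eq:H1},
\[
 a_1(\alpha+e_1)=x^1_\alpha\ge\sigma(a+\kappa(a))>a.
\]
Repeating this, we find that $a_1(\alpha+te_1)$ increases to a limit
$a_*\in(0,2]$ with $a_*\ge\sigma(a_*+\kappa(a_*))$. This contradicts
\eqref{eq:H1}. Hence $a_1(\alpha)\le0$ and $G(\alpha)=0$ for all
$\alpha\ge2\cdot\one$.
\end{proof}

\begin{lem}[Spreading of negative values]\label{lem:spread}
If $x^k_\beta<0$ for some $k\ge2$ and some $\beta\in\N^m$, then $G(\alpha)=0$
whenever $\min\alpha$ is large.
\end{lem}

\begin{proof}
\emph{Step 1: propagation rules.}
Fix $\nu$ and use the constants in \eqref{eq:constants}. Put
\[
 U=\{\alpha\in\N^m:\abs\alpha\le mT_{\nu+1}\},\qquad
 \tau=\Delta(2b),\qquad
 \tilde x^l_\alpha=x^l_\alpha-\tau\abs\alpha.
\]
For $c\in[b,2b]$, call $\alpha\in U$ \emph{$(l,c)$-marked} if
$\tilde x^l_\alpha\le-c$. By \eqref{eq:H2}, such a point has
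$x^l_\alpha\le-b/2$. Since $\sigma(s)\le\max(s,-2b)+\tau$ for every real $s$,
\begin{equation}\label{eq:step}
 G(\alpha)=0\quad\Longrightarrow\quad
 \tilde x^l_\alpha\le
 \max\bigl(\tilde x^l_{\alpha-e_l}-D_l(\alpha),\,-2b\bigr).
\end{equation}
The following rules hold whenever the final point lies in $U$ and the final
level is at least $b$. In (R2)--(R4) we require $k\ge2$.
\begin{enumerate}
\item[(R1)] If $\alpha$ is $(l,c)$-marked, so is $\alpha+e_l$.
\item[(R2)] If $\alpha\in U$ and each point $\alpha+ie_l$,
$1\le i\le\ell(\eta)$, has a $(k,c)$-marked predecessor, then
$\alpha+\ell(\eta)e_l$ is $(l,c-\eta)$-marked.
\item[(R3)] Let $\alpha$ be $(k,c)$-marked. If $\gamma\ge0$,
$\sum_{j\ne k}\gamma_j\le H$ and $\gamma_k\ge L(H)$, then $\alpha+\gamma$ is
$(k,c-d)$-marked.
\item[(R4)] Let $\alpha$ be $(k,c)$-marked. If $l\ne k$ and $t\ge Q$, then
$\alpha+Qe_k+te_l$ is $(l,c-2d)$-marked.
\end{enumerate}

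In (R1), $a_l(\alpha+e_l)<0$. Thus $G(\alpha+e_l)=0$, and \eqref{eq:step}
applies.

In (R2), $G$ vanishes at all the listed points. By \eqref{eq:step}, once
$\tilde x^l\le-(c-\eta)$ along this segment, it remains so. Until then, $a_l$
exceeds the $k$th component of the marked predecessor by more than $\eta$,
because all predecessors of a point have the same coordinate sum. Therefore
\[
 D_l\ge m^{-2}\theta(b/2)\theta(\eta)\ge6/\ell(\eta).
\]
Since $\tilde x^l_\alpha\le4$ and $2b\le2$, the required level is reached
within $\ell(\eta)$ steps.

For (R3), let $j\ne k$. By (R1), each point $\alpha+e_j+ie_k$ has the
$(k,c)$-marked predecessor $\alpha+ie_k$. By (R2), the point
$\alpha+e_j+\ell(d/H)e_k$ is $(k,c-d/H)$-marked. Repeat this at most $H$ times
and finish with (R1).

For (R4), apply (R3) with $H=\ell(d)$. It shows that $\alpha+Qe_k+ie_l$ is
$(k,c-d)$-marked for $0\le i\le\ell(d)$. Now use (R2) with $\eta=d$, and then
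(R1).

\emph{Step 2: negative values in all components $l\ge2$.}
For large $\nu$, the point $\beta$ in the hypothesis satisfies
$\abs\beta\le\nu$ and is $(k,2b)$-marked. Since $\nu+2Q\le T_\nu$, rule (R4)
applies with $t=Q$. We may thus fix points $\beta^2,\ldots,\beta^m\in\N^m$
with $x^l_{\beta^l}<0$ for $2\le l\le m$.

\emph{Step 3: reaching a distant point.}
Let $\min\alpha$ be large. Choose $k\ge2$ with
$\alpha_k=\max_{j\ge2}\alpha_j$, and choose $\nu$ with
$T_\nu\le\alpha_k<T_{\nu+1}$. Then $\nu$ is large, so $\beta^k\le\alpha$,
$\abs{\beta^k}\le\nu$, and $\beta^k$ is $(k,2b)$-marked.

Obtain $\alpha'$ from $\alpha$ by replacing its first coordinate with
$\min(\alpha_1,\beta^k_1+2Q)$. Then
\[
 \abs{\alpha'}\le(m-1)\alpha_k+\nu+2Q\le m\alpha_k,
\]
so $\alpha'\in U$. Put $\gamma=\alpha'-\beta^k$, and note that
$\gamma_k\ge S$. Call a direction $j\ne k$ \emph{long} if $\gamma_j\ge2Q$, and
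\emph{short} otherwise.

We travel from $\beta^k$ to $\alpha'$. First use (R3), with $H=2mQ$, to
advance by $\gamma_k-Q$ in direction $k$ and by $\gamma_j$ in every short
direction. Then take the long directions one at a time, with direction $1$
last if it is long. For each long direction $l$, use (R4) to complete the
remaining $Q$ steps in the current direction and to advance by $\gamma_l-Q$ in
direction $l$. Complete the last $Q$ steps by (R1). The total loss of level is
at most $(2m-1)d<b$, so $\alpha'$ is marked.

If direction $1$ is short, then $\alpha'=\alpha$ and $x^l_\alpha<0$ for some
$l\ge2$. If it is long, then $x^1_{\alpha'}<0$. Nonpositivity of the first
component persists in direction $1$, since $a_1\le0$ implies $G=0$ and
$f^1\le0$. Hence $x^1_\alpha\le0$. In both cases $G(\alpha+e_1)=0$.
\end{proof}

\subsection{Instability}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
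Lemmas~\ref{lem:off}--\ref{lem:spread} show that the system is attractive. If
all entries $y_j^k$ equal $s\in[0,1]$, then $D_l=P_l=0$. Every component of
$f$ is then equal to
\[
 \varphi(s)=\sigma\bigl(s+\theta(s)^{m^2-m+1}\bigr).
\]
We have $\varphi(0)=0$, and $\varphi(s)\ge\sigma(s+\kappa(s))>s$ on $(0,1]$.
The intermediate value theorem gives $1=s_0>s_1>\cdots>0$ with
$\varphi(s_{t+1})=s_t$. The limit of this sequence is a fixed point of
$\varphi$, so it is zero.

The array $z_\beta=s_{-\abs\beta}\one$ is a backward solution with $z_0=\one$.
On the faces of the box with top $0$ and all sides $T$, its norm is at most
$s_T$. Thus data of norm at most $s_T$ produce a state of norm one. Since
$s_T\to0$, the system is not Lyapunov stable.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:counter} together prove \eqref{eq:aim}.
Some regularity at the origin is also needed. The following example adapts
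the countdown map on the one-point compactification of the natural numbers
\cite[Example~1]{Salo}.

\begin{ex}[Continuity is not enough]
Let $n=2$ and let $m\ge2$ be arbitrary. For $t\in\N$, put
$v_t=2^{-t}(\cos\frac1t,\sin\frac1t)$ and $I_t=\{sv_t:0<s\le1\}$. Choose a disk
$B_t$ centered at $v_t$, of radius at most $2^{-t-2}$, that meets no $I_s$ with
$s\ne t$. These disks are pairwise disjoint and avoid the origin. Let
$\chi_t:\R^2\to[0,1]$ be smooth and supported in $B_t$, with $\chi_t(v_t)=1$.
The map
\[
 f(y_1,\ldots,y_m)=\sum_{t\ge2}\chi_t(y_1)\cdots\chi_t(y_m)\,v_{t-1}
\]
is bounded and continuous, and it is smooth away from the origin.

The state $x_\one$ is zero or lies in some $I_t$. If $x_\alpha\in I_t$ with
$t\ge2$, then $x_{\alpha+e_k}\in I_{t-1}\cup\{0\}$ for all $k$. If
$x_\alpha\in I_1\cup\{0\}$, then $x_{\alpha+e_k}=0$. Every solution therefore
vanishes at all but finitely many points of $\N^m$, and the system is
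attractive. The backward solution $z_\beta=v_{1-\abs\beta}$ shows, as above,
that it is unstable.
\end{ex}

\section{Conclusion}
For bounded smooth FM systems with $m\ge2$ directions, an attractive unstable
equilibrium can occur precisely when the state dimension is at least $m$. Such
an equilibrium needs a marginal mode along each coordinate axis, and these
modes give $m$ distinct factors of the characteristic polynomial. Two
questions remain. For $m\ge3$, we do not know whether the admissible radius
can be omitted from Theorems~\ref{thm:criterion} and~\ref{thm:main}; it is
used only to make the screen in Lemma~\ref{lem:face} bounded. Also, the
construction in Section~\ref{sec:sharp} relies on flat functions, and we do not
know whether there is a real-analytic counterexample when $n\ge m\ge2$.

\begin{thebibliography}{99}

\bibitem{BM} A. Bourget and T. McMillen, \emph{Attractivity implies Lyapunov
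stability for multidimensional Fornasini--Marchesini systems},
arXiv:2611.09750 (2026).

\bibitem{BMboundary} A. Bourget and T. McMillen, \emph{Boundary conditions,
structural stability, and attractivity of Fornasini--Marchesini systems},
arXiv:2612.09267 (2026).

\bibitem{BMspectral} A. Bourget and T. McMillen, \emph{Stability of
multidimensional linear discrete systems}, arXiv:2610.34802 (2026).

\bibitem{FM} E. Fornasini and G. Marchesini, \emph{Doubly-indexed dynamical
systems: state-space models and structural properties}, Math. Systems Theory
12 (1978), 59--72.

\bibitem{GR} P. Guillon and G. Richard, \emph{Nilpotency and limit sets of
cellular automata}, in Mathematical Foundations of Computer Science 2008,
Springer, 2008, 375--386.

\bibitem{Hahn} W. Hahn, \emph{Stability of Motion}, Springer, 1967.

\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic
Equations}, Lecture Notes in Math. 840, Springer, 1981.

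\bibitem{PEGR} P. Pakshin, J. Emelianova, K. Ga{\l}kowski and E. Rogers,
\emph{Converse stability theorems for 2D systems}, in Proceedings of MTNS 2018,
Hong Kong.

\bibitem{Salo} V. Salo, \emph{On nilpotency and asymptotic nilpotency of
cellular automata}, in AUTOMATA \& JAC 2012; arXiv:1205.6714.

\bibitem{ST} V. Salo and I. T\"orm\"a, \emph{Nilpotent endomorphisms of
expansive group actions}, arXiv:1804.07630 (2018).

\bibitem{Sedaghat} H. Sedaghat, \emph{The impossibility of unstable, globally
attracting fixed points for continuous mappings of the line}, Amer. Math.
Monthly 104 (1997), 356--358.

\bibitem{YYGM} N. Yeganefar, N. Yeganefar, M. Ghamgui and E. Moulay,
\emph{Lyapunov theory for 2-D nonlinear Roesser models: application to
asymptotic and exponential stability}, IEEE Trans. Automat. Control 58 (2013),
1299--1304.

\end{thebibliography}

\end{document}
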